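# Exact Conditions for Consistency and Asymptotic Normality of the Copula-Graphic Margin Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dependent censoring, a censored event time can be imputed by its margin time, the conditional mean computed from the Copula-Graphic (CG) estimator. Lillelund, Qi and Greiner proved that this estimator is consistent and asymptotically normal when nothing is contributed beyond a fixed horizon, an assumption that excludes every continuous event-time distribution. We remove it and give necessary and sufficient conditions for both properties. The data may have any distribution with a finite target, ties and misspecification are allowed, and the generators covered include the Clayton, Frank, Gumbel and Joe families. Dependence creates an obstruction that is absent for the Kaplan-Meier estimator: under a correctly specified Clayton copula, the margin time can be inconsistent even though the mean is finite. For that family, we give a correction with no tuning parameter that is consistent whenever the mean is finite.

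## 1 Introduction

A right-censored observation gives only a lower bound on the event time. To score a survival model on such data, one can replace a time censored at $c$ by the *margin time* $\mathbb E[E\mid E>c]$ (Haider et al., 2020). When the event time $E$ and the censoring time $C$ are dependent, Lillelund et al. (2025) compute this quantity from the CG estimator and build a Brier score on it. Their main theorem states that the estimated margin time is asymptotically normal.

That theorem assumes that the survival curve vanishes beyond a horizon $t_0$ at which a positive fraction of the population is still at risk. The curve must then jump to zero at $t_0$, so the result concerns a restricted mean. It does not cover Weibull or Pareto event times, for which the integral runs up to a largest observation that grows with the sample.

The missing tail matters. An observed event lowers the Kaplan-Meier (KM) curve by a fraction equal to the reciprocal of the number at risk. Under a Clayton copula, the fraction can be far larger, so a few rare events account for much of the decline of the true curve. A sample that misses them produces a curve that stays too high until follow-up ends. We call this effect *lag*.

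**Contribution.** We measure lag by a deterministic function and show that the margin time is consistent exactly when this function vanishes in the limit. It is asymptotically normal exactly when three conditions hold, on variance, truncation and lag (Theorem 3.2). We also determine which generators give consistency for every distribution with a finite mean (Corollary 3.3), restore this property for the Clayton family (Theorem 3.4), and compute sharp thresholds in parametric models (Proposition 4.1).

## 2 Background and related work

### 2.1 Survival data

We observe $n$ independent copies of $(T,\delta)$, where $T=\min(E,C)<\infty$ and $\delta=\mathbf 1\{E\le C\}$. Let $\pi(t)=\Pr(T>t)$ and $t_{\max}=\max_iT_i$.

We measure time by the fraction still at risk. If $T$ is continuous, set $U=\pi(T)$. An atom at $t$ is spread uniformly over $(\pi(t),\pi(t-))$ by independent randomization, with the events occupying the upper part, of length $\Pr(T=t,\delta=1)$. Then $U$ is uniform on $(0,1)$, and small values correspond to late times. Put
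$$p(u)=\Pr(\delta=1\mid U=u),\qquad \|h\|^2=\int_0^1h(u)^2p(u)\,du .$$

### 2.2 Copula-based estimation

Let $\varphi$ be a strict Archimedean generator: continuous, convex and strictly decreasing, with $\varphi(1)=0$ and $\varphi(0)=\infty$. Write
$$\chi=\varphi^{-1},\qquad \psi=-\varphi',\qquad \ell(u)=u\psi(u).$$
If $d_j$ events occur among $n_j$ instances at risk at time $t_j$, the CG estimator (Zheng and Klein, 1995; Rivest and Wells, 2001) is
$$\widehat S(t)=\chi\Big(\sum_{t_j\le t}\Big[\varphi\Big(\frac{n_j-d_j}{n}\Big)-\varphi\Big(\frac{n_j}{n}\Big)\Big]\Big).$$
Its target is $S^*(t)=s(\pi(t))$, where
$$\Lambda(u)=\int_u^1\psi p,\qquad s(u)=\chi(\Lambda(u))\ge u .$$
With a correct copula and continuous margins, $S^*$ is the survival function of $E$ on $\{\pi>0\}$. We do not assume that the copula is correct. The margin time and its estimator are
$$e^*(c)=c+\frac{\int_c^\infty S^*}{S^*(c)},\qquad \widehat e(c)=c+\frac{\int_c^{t_{\max}}\widehat S}{\widehat S(c)},$$
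with $\widehat e(c)=c$ if $t_{\max}\le c$.

### 2.3 Existing limit theory

Rivest and Wells (2001) proved weak convergence of $\widehat S$ on intervals where $\pi$ stays bounded away from zero. Lillelund et al. (2025) combine this with the delta method. The CG theory has been extended to regression (Braekers and Veraverbeke, 2005) and to additional administrative censoring (de Uña-Álvarez and Veraverbeke, 2013). Emura et al. (2023) and Tedesco (2026) treat treatment effects and unknown generators, respectively, on a fixed horizon. Li et al. (2007) study cure models, in which the survival curve has a positive limit.

For the KM estimator, Stute and Wang (1993) proved a strong law under integrability alone. Gill (1983), Stute (1995) and Akritas (2000) gave sufficient conditions for asymptotic normality on the whole line. We know of no earlier limit theorem for the unrestricted CG mean, and Corollary 3.3 shows that the Stute–Wang theorem does not carry over.

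## 3 The margin time without a horizon

### 3.1 Definition

We assume throughout that $\int_0^\infty S^*<\infty$, $S^*(c)>0$ and $\psi(S^*(c))>0$. The last condition is automatic when $S^*(c)<1$. The generator is $C^3$ on $(0,1)$ and satisfies:

- **(G1)** $|\psi^{(j)}(u)|\le K\psi(u)/\{u(1-u)\}^j$ for $j=1,2$ and some constant $K$.
- **(G2)** Either **(a)** $\ell$ is bounded away from $0$ and $\infty$ on $(0,1/2]$, or **(b)** $\ell$ is nonincreasing.

Direct differentiation verifies these conditions for the following families.

| Family | $\ell(u)$ | Case |
|---|---|---|
| Independence | $1$ | (a) |
| Frank, $\theta\ne0$ | $\theta u/(e^{\theta u}-1)$ | (a) |
| Joe, $\theta>1$ | $\theta u(1-u)^{\theta-1}/\{1-(1-u)^\theta\}$ | (a) |
| Clayton, $\theta>0$ | $\theta u^{-\theta}$ | (b), unbounded |
| Gumbel, $\theta>1$ | $\theta(-\log u)^{\theta-1}$ | (b), unbounded |

Define
$$A(u)=\int_c^\infty S^*(t)\mathbf 1\{\pi(t)\le u\}\,dt,\qquad B(u)=\int_c^\infty\frac{\mathbf 1\{0<\pi(t)\le u\}}{\psi(S^*(t))}\,dt,\qquad g=\psi B .$$
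Thus $A(u)$ is the area left once only a fraction $u$ remains at risk, and $g(u)/n$ is the first-order area removed by one event at $u$. With $u_c=\pi(c)$ and $m=e^*(c)-c$, put
$$g_c=g-\frac{m\,\psi\mathbf 1_{(u_c,1)}}{\psi(S^*(c))},\qquad \mathcal Ih(u,\delta)=\delta h(u)+\int_u^{1/2}\frac{hp\psi'}{\psi},\qquad f=\mathcal Ig_c .$$

**Definition 3.1 (Lag).** For measurable $r:(0,1)\to[0,1]$, let
$$s_r(u)=\chi\Big(\int_u^1\psi(1-r)p\Big)$$
be the curve obtained by ignoring a fraction $r$ of the events. For $\varepsilon,\lambda>0$, set
$$\Delta_\varepsilon(u)=\sup_r\,s_r(u)\Big(1-\frac{\|r\|^2}{\varepsilon}\Big)-s(u),\qquad L_\lambda(\varepsilon)=\int_c^\infty\Delta_\varepsilon(\pi(t))\,\mathbf 1\{\pi(t)\ge\lambda\varepsilon\}\,dt .$$

Informally, $L_\lambda(1/n)$ is the excess area caused by a shortage of events that a sample of size $n$ cannot detect, over the times that such a sample reaches. The supremum is one-dimensional. It suffices to use $r=\min(1,\psi/b)\mathbf 1_{(u,1)}$ with $b\in[0,\infty]$, because this choice maximizes $\psi r-br^2/2$ pointwise on $(u,1)$.

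### 3.2 Theoretical analysis

All limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$. The proofs are in Appendix A.

**Theorem 3.2.**

1. $\widehat e(c)\to e^*(c)$ in probability if and only if $L_\lambda(\varepsilon)\to0$ for every $\lambda>0$.
2. $\sqrt n\,(\widehat e(c)-e^*(c))$ converges in distribution to a centered, possibly degenerate, normal law if and only if all of the following hold:
   - **(V)** $\|g\|<\infty$;
   - **(T)** $A(\varepsilon)=o(\sqrt\varepsilon)$;
   - **(L)** $L_\lambda(\varepsilon)=o(\sqrt\varepsilon)$ for every $\lambda>0$.

In the latter case, $f(U,\delta)$ is square integrable and
$$\sqrt n\,(\widehat e(c)-e^*(c))=-\frac1{S^*(c)\sqrt n}\sum_{i=1}^n\{f(U_i,\delta_i)-\mathbb Ef\}+o_p(1).\tag{3.1}$$

Under the horizon assumption of Lillelund et al. (2025), $A$ and $g$ vanish near zero and $L_\lambda(\varepsilon)=O(\varepsilon)$ by (A.5), so all three conditions hold. In general, truncation pulls the estimator down and lag pushes it up. The theorem shows that the two cannot cancel to give a centered normal limit.

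**Corollary 3.3.** If $\ell$ is bounded, then $\widehat e(c)$ is consistent for every distribution satisfying the standing assumptions, and (T) implies (L). If $\ell$ is unbounded, there are a landmark $c$ and such a distribution, with $T$ continuous, for which $\widehat e(c)$ is inconsistent.

### 3.3 A correction for the Clayton copula

Let $\varphi(u)=u^{-\theta}-1$ for all $u>0$, and let $Y(t)=\#\{i:T_i>t\}$. We evaluate the curve at each $t$ as if one extra instance had just failed:
$$\widetilde S(t)=\chi\Big(\varphi(\widehat S(t))+\varphi\Big(\frac{Y(t)}n\Big)-\varphi\Big(\frac{Y(t)+1}n\Big)\Big),\qquad t<t_{\max}.$$
The extra failure is in the spirit of the lower fiducial curve of Cui and Hannig (2019). Let $\widetilde e(c)$ be the margin time computed from $\widetilde S$, and put
$$w(u)=u^{1+\theta}s(u)^{-\theta},\qquad \beta(\varepsilon)=\int_{\{t>c:\,\pi(t)>0\}}S^*(t)\min\Big\{1,\frac{\varepsilon}{w(\pi(t))}\Big\}dt .$$

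**Theorem 3.4.** For the Clayton generator, $\widetilde e(c)$ is consistent for every distribution satisfying the standing assumptions. If (V) holds and $\beta(\varepsilon)=o(\sqrt\varepsilon)$, then $\widetilde e(c)$ satisfies (3.1).

## 4 Parametric examples

### 4.1 Setup

Let $(E,C)$ have a Clayton survival copula with the same parameter $\theta>0$ as the estimator. Suppose that $S_E$ is continuous with finite mean and that $S_C=S_E^k$ with $k>1$. Put
$$\gamma=k+\theta(k-1).$$

### 4.2 Results and takeaways

**Proposition 4.1.** In this model, $\widetilde e(c)$ satisfies (3.1) whenever (V) holds. The uncorrected estimator behaves as follows, with normality understood as in Theorem 3.2.

1. If $S_E(t)=\exp(-t^\alpha)$ with $\alpha>0$, then $\widehat e(c)$ is consistent. It is asymptotically normal if and only if $\gamma<2$.
2. If $S_E(t)=(1+t)^{-\alpha}$ with $\alpha>1$, then $\widehat e(c)$ is consistent if and only if $\gamma<k\alpha$. It is asymptotically normal if and only if $1/\gamma-1/(k\alpha)>1/2$. Condition (V) holds if and only if $\gamma<2-2/\alpha$, and it implies (T).

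To illustrate, take $\theta=2$, for which Kendall's tau is $1/2$.

**Light tails.** With Weibull margins, normality at rate $\sqrt n$ fails once the marginal censoring hazard reaches $4/3$ times the event hazard.

**Inconsistency.** With Pareto margins, $k=2$ and $1<\alpha\le2$, the mean is finite but $\widehat e(c)$ is inconsistent.

**Lag as the only obstruction.** With Pareto margins, $k=1.1$ and $\alpha=3$, conditions (V) and (T) hold but (L) fails. Here $\widetilde e(c)$ is asymptotically normal and $\widehat e(c)$ is not.

## 5 Discussion

### 5.1 Main findings and implications

The behavior of the margin time depends on whether $u|\varphi'(u)|$ is bounded. If it is, variance and truncation are the only obstructions to normality. If it is not, lag can destroy even consistency. The Frank and Clayton families, both used by Lillelund et al. (2025), lie on opposite sides of this divide.

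### 5.2 Limitations and future work

As in the theorem that we extend, the generator and the landmark are fixed. We do not treat an estimated copula parameter or the limit law of the Brier score itself. Conditions (G1) and (G2) ask more of the generator than a fixed-horizon argument needs. We also leave open the limit laws when (V), (T) or (L) fails, and a correction for the Gumbel family.

### 5.3 User guide

With a Frank or Joe copula, a finite mean is enough for consistency. With a Clayton copula, $\widetilde S$ provides the same guarantee at the cost of one extra term. Normal confidence intervals need tail conditions in either case. When these are implausible, a restricted mean is the safer target.

## A Theoretical properties and derivations

We first control the estimator on the generator scale and then bound its overshoot from both sides. Consistency, the first-order expansion and the converse follow in that order.

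Several tools are borrowed. The rank expansion is of the type introduced by Chernoff and Savage (1958). Linear bounds on the risk set are used as in Gill (1983), and Hardy's inequality as in Efron and Johnstone (1990) and Akritas (2000). The optimization over $r$ is a $\chi^2$-ball duality of the kind used by Duchi and Namkoong (2019). The split into an $L^1$ part and an $L^2$ part follows Montgomery-Smith (1990).

### A.1 Notation

The symbol $\lesssim$ hides constants that may depend on the model and on fixed parameters such as $M,H,\lambda,\eta$, but not on $n,u,\varepsilon$. *Hardy's inequality* states that $u^{-1}\int_0^uh$ and $\int_u^1h(v)v^{-1}dv$ each have $L^2(0,1)$ norm at most twice that of $h$. By (G1) and (G2), for $x\le y$,
$$1\le\frac{\psi(x)}{\psi(y)}\le\Big\{\frac{y(1-x)}{x(1-y)}\Big\}^K,\qquad \ell(y)\lesssim\ell(x).\tag{A.1}$$

Let $\nu$ be the image under $\pi$ of Lebesgue measure on $\{t>c:\pi(t)>0\}$. It is carried by $(0,u_c]$ and is finite away from zero. We have $dA=s\,d\nu$ and $dB=d\nu/\psi(s)=dA/\ell(s)$. Hence $B\lesssim A$ and $A(0+)=B(0+)=0$. Integrability of $S^*$ forces $s(0+)=0$. Fix $\eta_0<\min(u_c,1/2)$ with $s(\eta_0)\le1/8$.

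Write $Z_i=(U_i,\delta_i)$ and $\mathbb G_nh=n^{-1/2}\sum_i\{h(Z_i)-\mathbb Eh\}$. Let $R_i$ be the rank of $U_i$ in increasing order, and put
$$a_j=\int_{(j-1)/n}^{j/n}\psi,\qquad \widehat\Lambda(u)=\sum_{i:\,U_i>u,\ R_i\ge2}\delta_ia_{R_i},\qquad \widehat s=\chi(\widehat\Lambda).$$
The weights of tied events telescope. Hence, almost surely, for $t=c$ and for almost every $t$, we have $t<t_{\max}$ if and only if $\pi(t)>U_{(1)}$, and in that case $\widehat S(t)=\widehat s(\pi(t))$. With probability tending to one, $\widehat e(c)-e^*(c)=N_n/\widehat s(u_c)$, where
$$N_n=\int_{u>U_{(1)}}\widehat s\,d\nu-A(1)-m\{\widehat s(u_c)-s(u_c)\}.\tag{A.2}$$

For $M\ge2$, let $\mathcal E_M$ be the event that all ratios $nU_{(j)}/j$ and $n(1-U_{(j)})/(n+1-j)$ lie in $[1/M,M]$. Writing the order statistics as ratios of sums of exponential variables and applying the strong law gives $\inf_n\Pr(\mathcal E_M)\to1$ as $M\to\infty$.

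On $\mathcal E_M$, for $j\ge2$, (A.1) gives $\psi\lesssim\psi(U_{(j)})$ throughout $[(j-1)/n,j/n]$, and the reverse bound on the left half of this interval. Therefore
$$na_j\asymp\psi(U_{(j)}),\qquad 2\le j\le n.\tag{A.3}$$

### A.2 The estimator on the generator scale

For $\|h\|<\infty$, define
$$W_n(h)=\sum_{i:\,R_i\ge2}\delta_ia_{R_i}\frac{h(U_i)}{\psi(U_i)}-\int hp .$$

**Lemma A.1.**

(a) $\mathbb E[W_n(h)^2;\mathcal E_M]\le K_M\|h\|^2/n$, where $K_M$ depends only on $M$ and $K$.

(b) $\mathcal Ih$ is square integrable, and $\sqrt n\,W_n(h)=\mathbb G_n\mathcal Ih+o_p(1)$.

*Proof.* Let $\sigma(v)=v(1-v)$ and $\sigma_i=\sigma(U_i)$. On $\mathcal E_M$, no observation lies in $\{n\sigma<1/(2M)\}$, and the integral of $|h|p$ over this set is $\lesssim\|h\|/\sqrt n$. For (a), we may thus assume that $h$ vanishes there.

Put $\xi_i=n^{-1}\sum_{j\ne i}(\mathbf 1\{U_j<U_i\}-U_i)$. We claim that on $\mathcal E_M$,
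$$\mathbf 1\{R_i\ge2\}\frac{na_{R_i}}{\psi(U_i)}=1+\frac{\psi'}{\psi}(U_i)\,\xi_i+O(\varrho_i),\qquad \varrho_i=\frac{\xi_i^2}{\sigma_i^2}+\frac1{n\sigma_i},\tag{A.4}$$
where the left side is zero for $R_i=1$. That case is immediate, since then $n\sigma_i\le M$. For $R_i\ge2$ and $x\in[(R_i-1)/n,R_i/n]$, we have $|x-U_i-\xi_i|\le1/n$ and
$$|\psi(x)-\psi(U_i)-\psi'(U_i)(x-U_i)|\lesssim\psi(U_i)(x-U_i)^2/\sigma_i^2 .$$
This follows from Taylor's theorem if $|x-U_i|\le\sigma_i/2$, and from $\psi(x)\lesssim\psi(U_i)$ otherwise. Averaging over $x$ proves (A.4).

Binomial moments give $\mathbb E[\varrho_i^2\mid Z_i,Z_j]\lesssim(n\sigma_i)^{-2}$ when $n\sigma_i\ge1/(2M)$. By Cauchy–Schwarz,
$$\mathbb E\Big(\frac1n\sum_i\delta_i|h(U_i)|\varrho_i\Big)^2\lesssim\frac1n\int\frac{h^2p}{(n\sigma)^2}+\Big(\int\frac{|h|p}{n\sigma}\Big)^2\lesssim\frac{\|h\|^2}n .$$

The middle term of (A.4) contributes a centered U-statistic. Its Hoeffding projection is $(1-1/n)n^{-1/2}\mathbb G_nJ$, where $J(u)=\int_u^{1/2}hp\psi'/\psi$. Hardy's inequality at each endpoint gives $\mathbb EJ(U)^2\lesssim\|h\|^2$. The degenerate part has second moment $\lesssim n^{-2}\int h^2p/\sigma\lesssim\|h\|^2/n$. The first term of (A.4) contributes an ordinary sample mean. This proves (a) and shows that $\mathcal I$ is a bounded operator.

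If $h$ is bounded with compact support in $(0,1)$, the same bounds show that the remainder and the degenerate part are $O_p(1/n)$. This proves (b) for a dense class, and (a) extends it to all $h$. ∎

For $u\le u_c$, put
$$\omega_u=\frac{\psi\mathbf 1_{(u,1)}}{\ell(s(u))},\qquad X(u)=W_n(\omega_u)=\frac{\widehat\Lambda(u)-\Lambda(u)}{\ell(s(u))},\qquad D=\widehat s-s+sX .$$
Since $\chi$ is convex and $\chi'(\Lambda)=-s/\ell(s)$, we have $D\ge0$. We often omit the argument $u$.

Fix $\eta>0$. By Lemma A.1 and monotonicity, $\widehat s\to s$ uniformly on $[\eta,1]$ in probability. Moreover, uniformly in $u\in[\eta,u_c]$,
$$\mathbb E[D;\mathcal E_M]=o(n^{-1/2}),\qquad \Delta_\varepsilon\lesssim\varepsilon .\tag{A.5}$$
Indeed, $\chi$ is $C^1$ near $[\Lambda(u_c),\Lambda(\eta)]$, so for each $\kappa>0$ we have $D\le\kappa|X|+O(X^2)$. Also $s_r-s\lesssim\|r\|$ and $s_r\ge\eta$, which gives the second bound.

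### A.3 Bounds on the nonlinear remainder

Define
$$\rho(x)=\min(x^2,|x|),\qquad \zeta_\varepsilon(u)=\int\omega_u\min(1,\varepsilon\omega_u)\,p,\qquad s^\varepsilon(u)=\sup_{\|r\|^2\le\varepsilon}s_r(u).$$
Directly from the definitions,
$$\Delta_\varepsilon\le s^\varepsilon-s,\qquad s^\varepsilon\mathbf 1\{s^\varepsilon>4s\}\le4\Delta_{2\varepsilon}.\tag{A.6}$$

**Lemma A.2.** Let $u\le\eta_0$.

(a) $\mathbb E[\rho(X);\mathcal E_M]\lesssim\zeta_{1/n}$.

(b) $D\lesssim s\rho(X)+\widehat s\,\mathbf 1\{\widehat s>4s\}$.

(c) If $s^\varepsilon\le Hs\le1/2$ for a constant $H$, then $\Delta_\varepsilon\lesssim s\zeta_\varepsilon$.

(d) Under (G2b), $D\gtrsim s\rho(X)$ and $s\zeta_\varepsilon\le64\Delta_\varepsilon$.

*Proof.* (a) Use $\rho(x+y)\lesssim x^2+|y|$. Apply Lemma A.1 to $\omega\mathbf 1\{\omega\le n\}$, and bound the first absolute moment of $W_n(\omega\mathbf 1\{\omega>n\})$ by (A.3).

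(b) If $X\ge0$, then $D\le sX$. If $X<0$, then $D\le\widehat s$. For $y\le4s$, (G1) and (A.1) give
$$\chi''(\varphi(y))=|\psi'(y)|/\psi(y)^3\lesssim y/\ell(y)^2\lesssim s/\ell(s)^2 .$$
Hence $D\lesssim sX^2$ when $\widehat s\le4s$. These three bounds imply (b).

(c) For $\|r\|^2\le\varepsilon$, we have $s_r-s\le\int_u^1\psi rp/\psi(Hs)\le K's\int\omega rp$ for a constant $K'$. Thus
$$s_r(1-\|r\|^2/\varepsilon)-s\le s\int(K'\omega r-r^2/\varepsilon)\,p .$$
Maximize the integrand over $r\in[0,1]$.

(d) Under (G2b), $(\log\chi)'=-1/\ell(\chi)$ is nondecreasing, so
$$\chi(\Lambda+x\ell(s))\ge se^{-x}.\tag{A.7}$$
Hence $D\ge s(e^{-X}-1+X)\gtrsim s\rho(X)$.

Next write $\zeta=\zeta_\varepsilon$, and take $r=t\min(1,\varepsilon\omega)$ with $t=\frac14\min(1,\zeta^{-1/2})$. Put $y=t\zeta$. Then $s_r\ge se^y$ and $\|r\|^2/\varepsilon\le t^2\zeta\le\min(1/16,y/4)$. Therefore
$$\Delta_\varepsilon/s\ge\tfrac{15}{16}(e^y-1)-y/4\ge(y+y^2)/4\ge\zeta/64 .\qquad∎$$

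**Lemma A.3.** Under (G2a), for each $\lambda>0$, both $L_\lambda(\varepsilon)$ and $\int_{[\lambda\varepsilon,\eta_0]}s\zeta_\varepsilon\,d\nu$ tend to zero. If (T) holds, both are $o(\sqrt\varepsilon)$.

*Proof.* Here $\|\psi\mathbf 1_{(u,1)}\|^2\lesssim1/u$. For $\lambda\varepsilon\le u\le\eta_0$, this gives $\zeta_\varepsilon\lesssim\varepsilon/u$ and $\varphi(s)-\varphi(s^\varepsilon)\lesssim1$. Also $\varphi(s)-\varphi(Hs)\ge\inf_{(0,1/2]}\ell\cdot\log H$ when $Hs\le1/2$. So Lemma A.2(c) applies for a fixed $H$ and all sufficiently small $u\ge\lambda\varepsilon$. Together with (A.5), this bounds both quantities by a multiple of
$$\int s\min(1,\varepsilon/u)\,d\nu=\varepsilon\int_\varepsilon^\infty A(x)x^{-2}dx .$$
The right side tends to zero, and it is $o(\sqrt\varepsilon)$ under (T). ∎

### A.4 Two-sided control of the overshoot

The next lemma links lag to the behavior of the estimator.

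**Lemma A.4.**

(a) For all $u,\varepsilon$, we have $\Pr(\mathcal E_M,\ \widehat s(u)>s^\varepsilon(u))\le K_M/(n\varepsilon)$.

(b) Under (G2b), for every $x>0$ there is $\kappa_x>0$ such that, whenever $u\ge2/n$,
$$\Pr\big(\widehat s(u)\ge s^{x/n}(u),\ U_{(1)}<u\big)\ge\kappa_x .$$

*Proof.* (a) If $\int_u^1p\le\varepsilon$, then $s^\varepsilon(u)=1$ and there is nothing to prove. Otherwise choose $b$ such that $r=\min(1,\psi/b)\mathbf 1_{(u,1)}$ has $\|r\|^2=\varepsilon$, and set $h=br\le\psi$. If $W_n(h)\ge-\sqrt\varepsilon\|h\|=-\int hrp$, then
$$\widehat\Lambda(u)\ge\int h(1-r)p=\int_u^1\psi(1-r)p,$$
so $\widehat s(u)\le s_r(u)$. Apply Lemma A.1(a) and Chebyshev's inequality.

(b) Fix $r$ supported in $(u,1)$ with $\|r\|^2\le x/n$, and let $p_1=(1-r)p$. Choose $M$ with $\inf_n\Pr(\mathcal E_M)\ge7/8$, and put $y=8K_M$. We construct a nearby law with fewer events under which $\widehat s(u)\ge s_r(u)$ is likely.

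If $\int_u^1p_1\le y/n$, let $r'=\mathbf 1_{(u,1)}$. Otherwise let $r'=\min(1,\psi/b)\mathbf 1_{(u,1)}$, with $b$ chosen so that $\int r'^2p_1=y/n$. Set $p_2=(1-r')p_1$. Then
$$\int_u^1\psi p_2+\Big(\frac yn\int_u^1\psi^2p_2\Big)^{1/2}\le\int_u^1\psi p_1.\tag{A.8}$$
In the first case, the left side is zero. In the second, $\int_u^1\psi^2p_2\le b^2y/n$ and $\int\psi r'p_1\ge by/n$.

Write $p_2=(1-\bar r)p$ with $\bar r=r+r'(1-r)$, so that $\|\bar r\|^2\le2(x+y)/n$. Let $P$ be the law of $(U,\delta)$, and define
$$F(v)=v\exp\Big(\int_v^1\frac{\bar r(z)p(z)}z\,dz\Big),\qquad \frac{dP'}{dP}=\frac{F(U)}U\{1-\delta\bar r(U)\}.$$
Since $F'=(F/v)(1-\bar rp)$, $P'$ is a probability law under which $U$ has distribution function $F$. Under $P'$, the variables $F(U_i)$ are uniform and almost surely have the same ranks as the $U_i$.

Apply Lemma A.1(a) to $(F(U_i),\delta_i)$ with $h=\psi\mathbf 1_{(F(u),1)}$. Since $F(v)\ge v$, the centering constant and the squared norm satisfy
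$$\int_u^1\frac{\ell(F)p_2}v\le\int_u^1\psi p_2,\qquad \int_u^1\frac{\psi(F)\ell(F)p_2}v\le\int_u^1\psi^2p_2 .$$
By (A.8) and Chebyshev's inequality, the event $\mathcal A=\{\widehat s(u)\ge s_r(u),\ U_{(1)}<u\}$ has
$$P'^n(\mathcal A)\ge1-\tfrac18-\tfrac18-e^{-2}\ge\tfrac12 .$$

Finally, $0\le\log(F(v)/v)\le\|\bar r\|u^{-1/2}\le\sqrt{x+y}$. Hence
$$|dP'/dP-1|\lesssim\int_U^1\frac{\bar rp}z\,dz+\delta\bar r(U).$$
By Hardy's inequality, $\mathbb E(dP'/dP)^2\le1+K'/n$, with $K'$ depending only on $x$ and $y$. Cauchy–Schwarz gives $P^n(\mathcal A)\ge e^{-K'}/4$. Now let $s_r(u)$ increase to $s^{x/n}(u)$. ∎

We integrate part (b) using an *averaging bound*. Suppose that $G(u)\ge0$ is random, $h\ge0$ is deterministic and $\nu$-integrable, and $\Pr(G(u)\ge h(u))\ge\kappa$ for each $u$. Then
$$\Pr\Big(\int G\,d\nu\ge\frac\kappa2\int h\,d\nu\Big)\ge\frac\kappa2.\tag{A.9}$$
This holds because $\int h\mathbf 1\{G\ge h\}d\nu/\int h\,d\nu$ lies in $[0,1]$ and has mean at least $\kappa$.

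**Lemma A.5.** Let $q\in\{0,1/2\}$. If $L_\lambda(\varepsilon)=o(\varepsilon^q)$ for every $\lambda>0$, then
$$\mathrm{Ov}_n:=\int_{u>U_{(1)}}\widehat s\,\mathbf 1\{\widehat s>4s\}\,d\nu=o_p(n^{-q}).$$

*Proof.* Let $x_j=2^j/(Mn)$ and $H\ge M$. Let $\mathcal G$ be the part of $\mathcal E_M$ on which $\widehat s(2x_j\wedge1)\le s^{Hx_j}(2x_j\wedge1)$ for all $j\ge0$. By Lemma A.4(a), $\Pr(\mathcal E_M\setminus\mathcal G)\le2MK_M/H$. So $\Pr(\mathcal G)$ can be made arbitrarily close to one.

On $\mathcal G$, each $u>U_{(1)}$ lies in some $(x_j,2x_j]$. Using the monotonicity of $\widehat s$ and setting $r=1$ on $(u,2x_j\wedge1)$, we obtain $\widehat s(u)\le s^{(H+1)u}(u)$.

Consequently, the least $i\ge0$ with $\widehat s(u)\le s^{2^i/n}(u)$ satisfies $2^i/n\le2(H+1)u$. By Lemma A.4(a), the probability that $\mathcal G$ occurs and this least index equals $i$ is $\lesssim2^{-i}$. With $\lambda=1/(4H+4)$, (A.6) gives
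$$\mathbb E[\mathrm{Ov}_n;\mathcal G]\lesssim\sum_{i\ge0}2^{-i}L_\lambda(2^{i+1}/n).$$
The ratio $L_\lambda(\varepsilon)/\varepsilon^q$ is bounded and tends to zero with $\varepsilon$. By dominated convergence, the sum is $o(n^{-q})$. ∎

### A.5 Consistency of the margin time

*Proof of Theorem 3.2(1).* By (A.2) and uniform convergence away from zero, consistency is equivalent to
$$\int_{U_{(1)}<u\le\eta}\widehat s\,d\nu\ \xrightarrow{p}\ A(\eta)\quad\text{for every }\eta>0.\tag{A.10}$$
The left side is at most $4A(\eta)+\mathrm{Ov}_n$. If every $L_\lambda$ tends to zero, Lemma A.5 therefore gives $|N_n|\le4A(\eta)+o_p(1)$ for every $\eta$. Letting $\eta\downarrow0$ proves consistency.

For the converse, Lemma A.3 covers (G2a), so assume (G2b). By (A.10), $\mathrm{Ov}_n\le A(\eta)+o_p(1)$ for every $\eta$, so $\mathrm{Ov}_n=o_p(1)$. Lemma A.4(b) and (A.9) give
$$\int_{u\ge2/n}s^{x/n}\mathbf 1\{s^{x/n}>4s\}\,d\nu\to0\quad\text{for every }x>0 .$$
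Take $n=\lceil2/(\lambda\varepsilon)\rceil$ and $x=3/\lambda$, so that $\lambda\varepsilon\ge2/n$ and, for small $\varepsilon$, $\varepsilon\le x/n$. By (A.6),
$$\Delta_\varepsilon\le s^\varepsilon\mathbf 1\{s^\varepsilon>4s\}+\min(s^\varepsilon-s,3s).$$
The integral of the last term tends to zero by dominated convergence. Hence $L_\lambda(\varepsilon)\to0$. ∎

*Proof of Corollary 3.3.* If $\ell$ is bounded, then (G2a) holds and Lemma A.3 applies.

Otherwise, $\varphi(u)-\varphi(2u)\ge\ell(2u)\log2\to\infty$ as $u\downarrow0$. Let $p$ be the indicator of $\bigcup_j(u_j,2u_j)$, where $u_1=1/4$. Choose each later $u_j<u_{j-1}/2$ so small that $s_j:=s(u_j)\le4^{-j}s_{j-1}$. Set
$$T=1-U+\sum_{j\ge2}s_{j-1}^{-1}\mathbf 1\{U<u_j\},\qquad c=2/3 .$$
Then $T$ is continuous, $0<S^*(c)<1$, $\nu(\{u_j\})=1/s_{j-1}$ for $j\ge2$, and $\int S^*\le1+\sum_j4^{-j}$. The choice $r=\mathbf 1_{(u_j,2u_j)}$ gives $\Delta_{2u_j}(u_j)\ge s_{j-1}/2-s_j\ge s_{j-1}/4$. Thus $L_{1/2}(2u_j)\ge1/4$ for all $j\ge2$, and Theorem 3.2(1) gives inconsistency. ∎

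### A.6 First-order expansion

**Lemma A.6.** Assume (V), and let $Q_n=\int_{u>U_{(1)}}D\,d\nu\ge0$. Then $\int_{u\le M/n}s|X|\,d\nu=o_p(n^{-1/2})$ for every $M$, and
$$\sqrt n\,N_n=-\mathbb G_nf+\sqrt n\,\{Q_n-A(U_{(1)})\}+o_p(1).\tag{A.11}$$

*Proof.* Let $x=M/n$. Splitting $\widehat\Lambda-\Lambda$ at $x$ and using Fubini's theorem,
$$\int_{u\le x}s|X|\,d\nu\le|W_n(B(x)\psi\mathbf 1_{(x,1)})|+W_n(g\mathbf 1_{(0,x]})+2\int_0^xgp .$$
Both arguments of $W_n$ are dominated by $g$ and tend to zero pointwise, hence in norm. Also $\int_0^xgp\le\sqrt x\,\|g\mathbf 1_{(0,x]}\|$. Lemma A.1(a) proves the first claim.

Fubini's theorem also gives $\int sX\,d\nu=W_n(g)$. Insert $\widehat s=s-sX+D$ into (A.2), and use the first claim and (A.5) at $u_c$. This yields
$$N_n=-W_n(g_c)+Q_n-A(U_{(1)})+o_p(n^{-1/2}).$$
Apply Lemma A.1(b). ∎

*Proof of sufficiency in Theorem 3.2(2).* By (T), $A(U_{(1)})=o_p(n^{-1/2})$. By (A.5) and Lemma A.2(b), on $\mathcal E_M$,
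$$Q_n\lesssim\mathrm{Ov}_n+\int_{[1/(Mn),\eta_0]}s\rho(X)\,d\nu+o_p(n^{-1/2}).$$
Lemma A.5 handles the first term. The second has expectation on $\mathcal E_M$ at most a multiple of $\int_{[1/(Mn),\eta_0]}s\zeta_{1/n}\,d\nu$. This is $o(n^{-1/2})$, by Lemma A.3 under (G2a), and by Lemma A.2(d) and (L) under (G2b). Now (A.11) gives (3.1). ∎

### A.7 Necessity of the three conditions

Assume that the estimator has a centered normal limit. By (A.2), $\sqrt n\,N_n\Rightarrow\mathcal N(0,\tau^2)$ for some $\tau\ge0$. In particular, (A.10) holds.

**Step 1: condition (V).** Fix $\eta\le\eta_0$. Let $\mathcal F_\eta$ be generated by the observations with $U_i\le\eta$, together with their indices. The function
$$\Phi_n(x)=\int_{U_{(1)}<u\le\eta}\chi\big(x+\widehat\Lambda(u)-\widehat\Lambda(\eta)\big)\,d\nu$$
is $\mathcal F_\eta$-measurable, and $\Phi_n(\widehat\Lambda(\eta))$ is the integral in (A.10).

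Let $x_n$ lie between $\Lambda(\eta)$ and $\widehat\Lambda(\eta)$. The function $\log\chi$ is Lipschitz where $\chi\le1/2$, and $1/\psi(y)\lesssim y$ for $y\le1/2$. So, with probability tending to one, the integrand of $-\Phi_n'(x_n)$ is $\lesssim\widehat s(u)$. It also converges to $1/\psi(s(u))$ uniformly away from zero. By (A.10), applied at arbitrarily small levels, $-\Phi_n'(x_n)\to B(\eta)$ in probability. The mean value theorem and (A.5) give
$$N_n=-W_n(g_c\mathbf 1_{(\eta,1)})+\Phi_n(\Lambda(\eta))-A(\eta)+o_p(n^{-1/2}).$$

The function $\mathcal I(g_c\mathbf 1_{(\eta,1)})$ equals $f$ on $\{U>\eta\}$ and is constant elsewhere. Put
$$f_\eta=(f-\mathbb E[f\mid U>\eta])\mathbf 1\{U>\eta\},\qquad \tau_\eta^2=\mathbb Ef_\eta^2 .$$
By Lemma A.1(b), for some $\mathcal F_\eta$-measurable $\Theta_{n,\eta}$,
$$\sqrt n\,N_n=-\mathbb G_nf_\eta+\Theta_{n,\eta}+o_p(1).\tag{A.12}$$
Given $\mathcal F_\eta$, the remaining observations are independent with the law of $Z$ given $U>\eta$. The central limit theorem, applied conditionally, yields
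$$\mathbb Ee^{it\sqrt nN_n}=e^{-t^2\tau_\eta^2/2}\,\mathbb Ee^{it\Theta_{n,\eta}}+o(1).$$
Hence $\tau_\eta\le\tau$ and $\Theta_{n,\eta}\Rightarrow\mathcal N(0,\tau^2-\tau_\eta^2)$. Since
$$2(1-\eta)\tau_\eta^2=\mathbb E[(f(Z_1)-f(Z_2))^2;\ U_1,U_2>\eta],$$
monotone convergence shows that $f$ is square integrable.

On $(0,\eta_0)$, write $f=\delta g+J$ and $\bar f=gp+J$. The function $\bar f=\mathbb E[f\mid U]$ is square integrable, and $(J/\psi)'=-\bar f\psi'/\psi^2$. For $u<\eta$, we have $|J(u)|\le|J(\eta)|+B(\eta)\psi(u)$, so $J/\psi\to0$ at zero. Therefore, by (G1) and (A.1),
$$|J(u)|\lesssim\psi(u)\int_0^u\frac{|\bar f|}\ell\lesssim\frac1u\int_0^u|\bar f| .$$
By Hardy's inequality, $J$ is square integrable on $(0,\eta_0)$. So is $\delta g=f-J$, which proves (V).

**Step 2: the linear representation.** Put $A_1=\ell(s)B$. Since $(\log s)'=\psi p/\ell(s)$ and $s(v)\ge v$, we have on $(0,\eta_0)$
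$$g^2p=A_1^2\,\frac\psi{\ell(s)}\,(\log s)'\gtrsim\frac{A_1(v)^2}v\,(\log s)' .$$
The left side is integrable and $\log s(0+)=-\infty$. Hence $\liminf_{v\downarrow0}A_1(v)/\sqrt v=0$. Also $|\ell'|\lesssim\psi$ on $(0,1/2]$, so
$$|A(v)-A_1(v)|\lesssim\int_{(0,v]}\{\Lambda(u)-\Lambda(v)\}\,dB(u)=\int_0^vgp=o(\sqrt v).\tag{A.13}$$
We can thus choose $v_j\downarrow0$ and integers $n_j$ with $n_jv_j\to\infty$ and $n_jA(v_j)^2\to0$.

Along this subsequence, $\sqrt n\,A(U_{(1)})\to0$ in probability, and (A.11) gives $\sqrt n\,N_n\ge-\mathbb G_nf+o_p(1)$. So $\mathcal N(0,\tau^2)$ stochastically dominates $\mathcal N(0,\operatorname{Var}f)$. The means are equal, which forces $\tau^2=\operatorname{Var}f$.

As $\eta\downarrow0$, both $\operatorname{Var}(f-f_\eta)$ and $\tau^2-\tau_\eta^2$ now tend to zero. By (A.12), along the full sequence,
$$\sqrt n\,N_n=-\mathbb G_nf+o_p(1).\tag{A.14}$$

**Step 3: condition (T).** Replace the observation of rank one by a conditionally independent draw from the law of $Z$ given $U<U_{(2)}$. The new sample has the same law as the old one and the same function $\widehat s$. Since $\max_i|f(Z_i)|=o_p(\sqrt n)$, (A.14) shows that $N_n$ changes by $o_p(n^{-1/2})$.

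With probability bounded away from zero, the old minimum is below $1/n$ and the new one is above $2/n$. On this event, $D\ge0$ and Lemma A.6 show that $N_n$ decreases by at least
$$\int_{(1/n,2/n]}\widehat s\,d\nu\ge A(2/n)-A(1/n)-o_p(n^{-1/2}).$$
Hence $A(2/n)-A(1/n)=o(n^{-1/2})$. Summing over the sample sizes $n,2n,4n,\dots$ proves (T).

**Step 4: condition (L).** Under (G2a), this follows from Lemma A.3. Assume (G2b). By (A.11), (A.14) and (T), we have $Q_n=o_p(n^{-1/2})$.

As a function of $y=\widehat s(u)$, the remainder $D$ equals
$$D_u(y)=y-s-sb,\qquad b=\{\varphi(s)-\varphi(y)\}/\ell(s).$$
It is nondecreasing for $y\ge s$. By (A.7), $b\le\log(y/s)$. So $D_u(y)\ge sb^2/2$ for $y\ge s$, and $D_u(y)\ge y/4$ for $y\ge4s$. At $y=s^{1/n}$, the value of $b$ is
$$b_n(u)=\sup_{\|r\|^2\le1/n}\int\omega_urp .$$
Lemma A.4(b) and (A.9) now give, for every $x>0$,
$$\int_{[2/n,\eta_0]}\big(sb_n^2+s^{x/n}\mathbf 1\{s^{x/n}>4s\}\big)\,d\nu=o(n^{-1/2}).\tag{A.15}$$

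It remains to control $\zeta_{1/n}$. For $u\le\eta_0$ and large $n$, let $v$ be the least point with $\int_u^vp=1/n$. Split $\omega_u=\omega_{u,1}+\omega_{u,2}$, where $\omega_{u,1}=\omega_u\mathbf 1_{(u,v]}$. The function $h=\min(\omega_u,\omega_u(v))$ has $\|h\|\ge\omega_u(v)/\sqrt n$. So both $r=\mathbf 1_{(u,v]}$ and $r=h/(\sqrt n\|h\|)$ are admissible in the definition of $b_n$. They give
$$\int\omega_{u,1}p\le b_n,\qquad \|\omega_{u,2}\|^2/n\le b_n^2 .$$

Fix $M$ with $\inf_n\Pr(\mathcal E_M)\ge1/2$. On $\mathcal E_M$ and for $u>M/n$, (A.3) and the superadditivity of $\rho$ on $[0,\infty)$ yield
$$\sum_i\delta_i\,\rho\Big(\frac{\omega_{u,1}(U_i)}n\Big)\lesssim\rho\Big(X-W_n(\omega_{u,2})+\int\omega_{u,1}p\Big)\lesssim\rho(X)+W_n(\omega_{u,2})^2+b_n^2 .$$
Integrate against $s\,d\nu$ over $(M/n,\eta_0]$. On $\mathcal E_M$, the right side becomes $o_p(n^{-1/2})$, by Lemma A.2(d), the bound on $Q_n$, Lemma A.1(a) and (A.15). The left side becomes $n^{-1}\sum_i\delta_i\Gamma_n(U_i)$, where
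$$\Gamma_n(z)=\int_{(M/n,\eta_0]}n\rho(\omega_{u,1}(z)/n)\,s\,d\nu\le\int\omega_u(z)\min\{1,\omega_u(z)/n\}\,s\,d\nu\le g(z).$$
By (V) and dominated convergence, $\|\Gamma_n\|\to0$. This sample mean therefore equals $\int\Gamma_np+o_p(n^{-1/2})$, and so $\int\Gamma_np=o(n^{-1/2})$. Since $\zeta_{1/n}\le n\int\rho(\omega_{u,1}/n)p+b_n^2$, we obtain
$$\int_{(M/n,\eta_0]}s\zeta_{1/n}\,d\nu=o(n^{-1/2}).\tag{A.16}$$

Given $\lambda$, take $n=\lceil2M/(\lambda\varepsilon)\rceil$ and $x=\max(1,3M/\lambda)$. For small $\varepsilon$, we have $\lambda\varepsilon>M/n$ and $\varepsilon\le x/n$, and hence $\zeta_\varepsilon\le x\zeta_{1/n}$. By Lemma A.2(c) with $H=4$ and (A.6),
$$\Delta_\varepsilon\lesssim s\zeta_{1/n}+s^{x/n}\mathbf 1\{s^{x/n}>4s\},\qquad u\le\eta_0 .$$
Now (A.5), (A.15) and (A.16) give (L). This completes the proof of Theorem 3.2. ∎

### A.8 The Clayton copula

*Proof of Theorem 3.4.* Here $\ell(s)=\theta(1+\Lambda)$, $\omega_u\le1/w(u)$ and $\int\omega_up\le1/\theta$. Consequently,
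$$\zeta_\varepsilon\lesssim\min(1,\varepsilon/w),\qquad \mathbb E[|X|;\mathcal E_M]\lesssim1 .\tag{A.17}$$
Let $Y=\#\{i:U_i<u\}$ and $\widetilde s=\chi(\widehat\Lambda+a_{Y+1})$, which is zero when $Y=0$. This is $\widetilde S$ on the $u$ scale. With $z=nw(u)$, we claim that
$$\mathbb E[|\widetilde s-s+sX|;\mathcal E_M]\lesssim s\min(1,1/z).\tag{A.18}$$

Work on $\mathcal E_M$. If $Y=0$, then $z\le nu\le M$, and (A.17) bounds the contribution. If $Y\ge1$, then $Y\asymp nu$, so $j:=a_{Y+1}/\ell(s)\asymp1/z$. In this case $\widetilde s=s\,\Omega^{-1/\theta}$ with $\Omega=1+\theta(X+j)$. By (A.3),
$$\Omega\gtrsim\Omega_0+\frac1z,\qquad \Omega_0=s^\theta+\frac\theta n\sum_i\delta_i\omega_u(U_i),\qquad \mathbb E\Omega_0=1 .$$

For independent nonnegative variables $V_i$, Maurer (2003) gives
$$\Pr\Big(\sum_i(\mathbb EV_i-V_i)\ge t\Big)\le\exp\Big\{-\frac{t^2}{2\sum_i\mathbb EV_i^2}\Big\}.$$
Thus $\Pr(\Omega_0<1/2)\le e^{-z/(8\theta)}$. On that event, $|X|\lesssim1$ by (A.3), and $\Omega^{-1/\theta}\lesssim z^{1/\theta}$. Its contribution to (A.18) is therefore $\lesssim s(1+z^{1/\theta})e^{-z/(8\theta)}$, which is within the claimed bound.

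On $\{\Omega_0\ge1/2\}$, the variable $\Omega$ is bounded away from zero. So $|\Omega^{-1/\theta}-1+X|$ is $\lesssim\rho(X+j)+j$ and also $\lesssim1+|X|$. Hence it is $\lesssim\rho(X)+\min(1,1/z)$. Lemma A.2(a), whose proof holds for all $u\le u_c$, and (A.17) complete the proof of (A.18).

Integrating gives
$$\int\widetilde s\,d\nu-A(1)=-\int sX\,d\nu+O_p(\beta(1/n)).$$
Also $\widetilde s(u_c)=\widehat s(u_c)+O_p(1/n)$. By dominated convergence, both $\beta(1/n)$ and $\int s\,\mathbb E[|X|;\mathcal E_M]\,d\nu$ tend to zero. This proves consistency. Under (V), $\int sX\,d\nu=W_n(g)$, and (3.1) follows from (A.5) and Lemma A.1(b) when $\beta(\varepsilon)=o(\sqrt\varepsilon)$. ∎

*Proof of Proposition 4.1.* Write $S=S_E$. The model gives
$$\pi=(S^{-\theta}+S^{-k\theta}-1)^{-1/\theta}\asymp S^k,\qquad \Pr(T\in dt,\delta=1)=(\pi/S)^{1+\theta}|dS|\asymp S^{\gamma-1}|dS| .$$
Hence $S^*=S$ and $\int_0^up\asymp w(u)\asymp s(u)^\gamma$. For $t>c$, we also have $g(\pi(t))\asymp S(t)^{-\gamma-\theta}\int_t^\infty S^{1+\theta}$ when $S$ is strictly decreasing.

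*The corrected estimator.* Assume (V). For small $u$, choose $v$ with $s(v)=2s(u)$. For $x\le u$, we have $\Lambda(x)-\Lambda(v)\gtrsim\ell(s(x))$. The identity in (A.13) then gives
$$A(u)\lesssim\int_0^vgp\le\|g\mathbf 1_{(0,v)}\|\Big(\int_0^vp\Big)^{1/2}=o(s(u)^{\gamma/2}).$$
So $\int s\mathbf 1\{w\le x\}\,d\nu=o(\sqrt x)$. Integrating against $\varepsilon x^{-2}dx$ over $(\varepsilon,\infty)$ yields $\beta(\varepsilon)=o(\sqrt\varepsilon)$, and Theorem 3.4 applies.

*Upper bound on the lag.* For small $u$ and $\varepsilon$, choose $v$ with $\int_u^vp=4\varepsilon$, and let $h=\min(\psi,\psi(v))\mathbf 1_{(u,1)}$. Then $\int hp=\Lambda(v)+4\varepsilon\psi(v)$. For $\|r\|^2\le\varepsilon$,
$$\int hrp\le\Big(\varepsilon\psi(v)\int hp\Big)^{1/2}\le\frac12\int hp .$$
Thus $s^\varepsilon(u)\le\chi(\Lambda(v)/2)\lesssim(s(u)^\gamma+\varepsilon)^{1/\gamma}$. If $s^\gamma\le\varepsilon$, this gives $\Delta_\varepsilon\lesssim\varepsilon^{1/\gamma}$. Otherwise, Lemma A.2(c) and (A.17) give $\Delta_\varepsilon\lesssim\varepsilon s^{1-\gamma}\le\varepsilon^{1/\gamma}$. By (A.5), the bound holds for all $u\le u_c$.

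*Lower bound on the lag.* Take $r=\mathbf 1_{(0,v)}$ with $\int_0^vp=\varepsilon/2$. For a small constant $\kappa>0$, this gives $\Delta_\varepsilon\ge s(v)/2-s\gtrsim\varepsilon^{1/\gamma}$ whenever $s^\gamma\le\kappa\varepsilon$.

*The thresholds.* Define $t_\varepsilon$ by $\pi(t_\varepsilon)=\lambda\varepsilon$ and $t'_\varepsilon$ by $S(t'_\varepsilon)^\gamma=\kappa\varepsilon$. Since $\gamma>k$, both families have $\limsup t'_\varepsilon/t_\varepsilon<1$. Therefore
$$L_\lambda(\varepsilon)\asymp\varepsilon^{1/\gamma}t_\varepsilon\asymp\begin{cases}\varepsilon^{1/\gamma}\{\log(1/\varepsilon)\}^{1/\alpha}&\text{(Weibull)},\\ \varepsilon^{1/\gamma-1/(k\alpha)}&\text{(Pareto)}.\end{cases}$$
For Weibull margins, $g=s^{1-\gamma+o(1)}$ and $A(u)=u^{1/k+o(1)}$, so $\gamma<2$ implies (V) and (T). For Pareto margins, $g\asymp s^{1-\gamma-1/\alpha}$ and $A(u)\asymp u^{(1-1/\alpha)/k}$. So (V) is equivalent to $\gamma<2-2/\alpha$, and (T) to $k<2-2/\alpha$. Because $\gamma>k$, (L) implies (V), and (V) implies (T). Theorem 3.2 now gives the stated thresholds. ∎
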